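# LS'15 under Fixed Point without Lewis Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the linear programming bound of [Lee–Sidford FOCS'15] holds in bit complexity. Take a feasible box constrained program whose $n\times d$ matrix $A$, $n\ge d$, has no zero row, and whose data have $B\le d^{1/2}$ bits. With high probability we find a point of the box with residual and objective excess at most $2^{-B}$ in $\widetilde O(d^{1/2}(\mathrm{nnz}(A)+d^2)B^2)$ bit operations. This is a factor $B$ below the bound of *Bit Complexity of LS'15 under Fixed Point*. Both the $d^{1/2}$ iteration count and the inverse maintenance are proved in full.

## 1 Introduction

The input is a matrix $A\in\mathbb R^{n\times d}$ with $1\le d\le n$ and no zero row, together with vectors $b,c,l,u$. They define the program

$$\mathrm{opt}=\min\{c^\top x:\ A^\top x=b,\ l\le x\le u\}.\tag{primal}$$

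Eliminating the slack variables from its dual leaves the unconstrained problem

$$\max_{y\in\mathbb R^d}\ b^\top y-\sum_i\max\{l_is_i,\,u_is_i\},\qquad s=Ay-c.\tag{dual}$$

All costs count bit operations on fixed point numbers, and $\widetilde O(\cdot)$ suppresses only powers of $\log n$.

**Theorem 1.** *Suppose the primal is feasible and every input number has $B\le d^{1/2}$ bits before and after the binary point. A randomized algorithm using $\widetilde O(d^{1/2}(\mathrm{nnz}(A)+d^2)B^2)$ bit operations returns, with probability at least $1-n^{-5}$, a point $x\in[l,u]$ with $\|A^\top x-b\|_2\le2^{-B}$ and $c^\top x\le\mathrm{opt}+2^{-B}$.*

The exponent $5$ can be raised by changing constants. Theorem 1 contains the main theorem of [BC]. That theorem has $B^3$ in place of $B^2$, and also assumes $n\le d^{10}$, bounds on $A^\top A$ and its inverse, and an interior point. Our working precision is $\widetilde O(B)$ bits where [BC] uses $O(B)$, and this is included in the cost.

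**Where the earlier proofs are long.** The $d^{1/2}$ iteration methods for box constraints [LS14, LS19, vdBLL+21] define their weights implicitly and prove a contraction in a mixed norm. The proof in [BC] imports its per-step analysis, which includes second order bounds on Lewis weights, from [vdBLL+21]. It then carries Lewis weight estimation, direction finding, the Gaussian noise of [LS15] and a final projection through fixed point arithmetic. The recent analysis of the Lee–Sidford barrier in [SZ26] also uses implicit weights, and needs third derivatives. The long step method of [JKZ26] also exploits monotonicity, but runs in time $n^{\omega+o(1)}$, which does not cover tall $A$.

**What replaces these parts.** We import only static tools: fast arithmetic, dense matrix multiplication and inversion, random projection, and row sampling.

1. We analyze exact minimizers of a smoothed dual. Feasibility holds by definition, and there is no Newton step to analyze.
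2. The weights are free variables, steered towards plain leverage scores. Instead of a contraction we prove that their error responds monotonically (Lemma 4.4). A clipped gradient is then a valid step, and only first derivatives appear.
3. The artificial rows carry almost all the leverage at the start, so the initial weights and preconditioner are explicit.
4. Random rounding makes the trajectory independent of the solver, bit for bit. This handles adaptivity and solve errors together.

**Ideas taken from earlier work.** The closest work is that of Lee and Sidford. The weighted path, the trigonometric barrier (whose conjugate is our smoothing), the mixed norm, the exponential potential for chasing weights, and the derivative of leverage scores are in [LS14, LS19]. Lazy leverage score sampling is from [LS15]. Using leverage scores twisted by a small power and shifted by $d/n$ is the device of [vdBLSS20] for one sided constraints. Batched Woodbury updates go back to [Vai89, CLS21], and our binary schedule is a variant of the one in [LV21]. Bounding roundoff by recursion depth is as in [DDH07]. Rounding to a shifted grid is due to Saks and Zhou [SZ99], and was applied to adaptive queries in [HK16].

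**Organization.** Section 2 sets up the instance and the imported results. Section 3 builds the solver. Section 4 differentiates the weight error, Section 5 keeps it small, and Section 6 starts the method, implements it, and proves Theorem 1.

## 2 Prelims

Operations on vectors act componentwise and logarithms are natural. We write $x\approx_\epsilon y$ for $\exp(-\epsilon)y\le x\le\exp(\epsilon)y$, using the semidefinite order for matrices. For a positive vector $w$ and a positive definite matrix $N$, put

$$\langle q,r\rangle_w=\sum_iw_iq_ir_i,\qquad\|q\|_w^2=\langle q,q\rangle_w,\qquad\|q\|_{w+\infty}=\|q\|_w+\|q\|_\infty,\qquad\|z\|_N^2=z^\top Nz.$$

The map $\mathrm{clip}$ moves each coordinate to the nearest point of $[-1,1]$. All implied constants are absolute, and $o(1)$ refers to $n\to\infty$. By adding dummy variables we may assume that $n$ exceeds any fixed constant.

### 2.1 The working instance

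An exact affine substitution turns the box into $[-1,1]^n$. It does not increase $\mathrm{nnz}(A)$, and it preserves the residual and $c^\top x-\mathrm{opt}$. Call the resulting data $A_0,b,c_0$. Let $U$ be the least power of two that is at least $2^B$, $3n$, and the sum of the absolute values of all entries of $A_0,b,c_0$. Then $\log U=O(B+\log n)$.

For each $j\le d$ add two *artificial* variables $x_j^+,x_j^-\in[-1,1]$. Both have as their row $U^3$ times the $j$th unit vector, and their costs are $+U^6$ and $-U^6$ respectively. From now on $A$, $c$ and $n$ refer to the enlarged instance, whose rows are $a_i^\top$. Thus $A^\top A\succeq I$, $\|A\|=O(U^3)$ and $n\le U$. The row count and $\mathrm{nnz}(A)$ are both within a constant factor of the original number of nonzeros or below it.

Figure 1 fixes the parameters. They satisfy $d^{1/2}\le T\le n^2$.

| Symbol | Value | Role |
|---|---|---|
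| $\alpha$ | largest power of two $\le1/\log^2n$ | small parameter |
| $\lambda$ | $\alpha^{-3}$ | scale of the potential |
| $\delta$ | $\alpha^7$ | duration of a round, and rounding accuracy |
| $\nu$ | $\alpha^4/d^{1/2}$ | rate of decrease of $\log\mu$ |
| $T$ | $\lceil10\log U/(\nu\delta)\rceil=\widetilde O(d^{1/2}B)$ | number of rounds |
| $\ell$ | $\lceil\alpha^{-1}\log U\rceil=\widetilde O(B)$ | bits before and after the point |

*Figure 1: Global parameters.*

### 2.2 Arithmetic under roundoffs

Arithmetic operations, square roots, $\exp$, $\log$ and $\arctan$ on $\ell$-bit numbers cost $\widetilde O(\ell)$ each, with error $O(2^{-\ell})$ [Bre76]. An error is *negligible* if it is at most $U^{O(\log n)}2^{-\ell}$. This is smaller than every fixed power of $1/U$.

Each formula we evaluate has constant depth, counting a sum of polynomially many terms as one operation. Its intermediate values will be at most $U^{O(\log n)}$, as will the reciprocals of its divisors and of its arguments to $\log$ and square root. Every operation is then $U^{O(\log n)}$-Lipschitz near its arguments, so the formula is evaluated with negligible error.

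The first imported result combines [CW90] with stable inversion [DDH07], in the fixed point form of [GPV23, Theorem 3.2].

**Imported result 2.1.** *Let $r\le n$. Two $r\times r$ matrices with $\ell$-bit entries can be multiplied in $\widetilde O(r^{5/2}\ell)$ bit operations. If such a matrix $X$ has $\|X\|,\|X^{-1}\|\le2^\ell$, then $X^{-1}$ can be computed to entrywise error $O(2^{-\ell})$ at the same cost.*

### 2.3 Leverage scores

For $v\ge0$ let $H(v)=A^\top\mathrm{diag}(v)A$. For $v>0$ let $P(v)$ be the orthogonal projection onto the range of $\mathrm{diag}(v)^{1/2}A$. Its diagonal entries $\sigma_i(v)=v_i\,a_i^\top H(v)^{-1}a_i$ are the leverage scores. The definitions and Cauchy–Schwarz give

$$\sum_i\sigma_i=d,\qquad\sum_jP_{ij}^2=\sigma_i,\qquad P_{ij}^2\le\sigma_i\sigma_j,\qquad v_i(a_i^\top z)^2\le\sigma_i\|z\|_{H(v)}^2.\tag{1}$$

Also, $v\approx_\epsilon\bar v$ implies $\sigma(v)\approx_{2\epsilon}\sigma(\bar v)$.

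Scores are estimated by the Johnson–Lindenstrauss lemma for random signs [Ach03], applied to the rows of $P(v)$ as in [SS11].

**Imported result 2.2.** *Fix $v>0$. For a suitable $m=O(\delta^{-2}\log n)$, independent uniform vectors $\chi_1,\dots,\chi_m\in\{\pm1\}^n$ satisfy $\frac1m\sum_j(P(v)\chi_j)^2\approx_\delta\sigma(v)$ with probability at least $1-n^{-10}$.*

The last imported result is static row sampling, from [SS11] and [CLM+15, Lemma 4].

**Imported result 2.3.** *There is a constant $C$ with the following property. Fix $v>0$ and positive probabilities $p_i\ge\min\{1,C\sigma_i(v)\log n\}$. Independently let $\omega_i=v_i/p_i$ with probability $p_i$, and $\omega_i=0$ otherwise. Then $H(\omega)\approx_{0.1}H(v)$ with probability at least $1-n^{-10}$.*

## 3 Dynamic Solver via Row Sampling

The data structure is given snapshots of a slowly moving curve.

**Definition 3.1.** *Pairs $(w^{(k)},\tilde v^{(k)})$ of positive $\ell$-bit vectors, $0\le k<T$, form a* stable *sequence if there are continuous, piecewise smooth curves $w(\theta),v(\theta)$ with $w^{(k)}=w(k\delta)$ and $\tilde v^{(k)}\approx_{2\delta}v(k\delta)$ such that, at all times,*

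1. *the entries of $w$ and $v$ lie in $[U^{-O(1)},U^{O(1)}]$;*
2. *$\sigma(v)\le2w$ and $\|w\|_1\le3d$;*
3. *$\|(\log w)'\|_w+\|(\log v)'\|_w=O(1)$.*

A guarantee for sequences fixed in advance will be enough.

**Theorem 2.** *Let a stable sequence be fixed and then revealed one pair at a time. There is a data structure that, with probability at least $1-n^{-7}$, uses $\widetilde O(T(n+d^2)\ell)$ bit operations in total and, after each pair $k$, holds a matrix $Z_k$ within negligible error of $N_k^{-1}$, for some $N_k\approx_{0.15}H(\tilde v^{(k)})$.*

### 3.1 Maintaining a sampled inverse

For $k\ge1$ let $2^j$ be the largest power of two dividing $k$, and call $k^-=k-2^j$ the *parent* of $k$. Following parents leads to $0$ in $O(\log n)$ steps. Let $S_k$ be the set of rows $i$ for which $w_i$ or $\tilde v_i$ differs between rounds $k^-$ and $k$ by a factor larger than $1+\alpha$.

These rows have little total weight.

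**Lemma 3.1.** $\sum_{i\in S_k}\big(w_i^{(k)}+w_i^{(k^-)}\big)=O(\min\{4^j,d\})$.

*Proof.* The bound $O(d)$ follows from $\|w\|_1\le3d$. Let $I=[k^-\delta,k\delta]$, and let $\theta_0$ be either endpoint. For $i\in S_k$ the plane curve $\Gamma_i=(\log w_i,\log v_i)$ has length at least $\log(1+\alpha)-4\delta\ge\alpha/2$ over $I$. Follow it from $\theta_0$ for length $\alpha/2$. On this stretch $w_i\ge w_i(\theta_0)/2$, so Cauchy–Schwarz gives

$$w_i(\theta_0)\,\frac{\alpha^2}4\le2|I|\int_Iw_i\|\Gamma_i'\|_2^2\,d\theta.$$

By stability the right sides sum to $O(|I|^2)=O(4^j\delta^2)$, and $\delta\le\alpha$. ∎

*Proof of Theorem 2.* Draw independent uniform $\ell$-bit thresholds $\xi_i\in[0,1)$, once. Put $p_i^{(k)}=\min\{1,w_i^{(k)}/\alpha\}$. Define $N_k=H(\omega^{(k)})$, where

$$\omega_i^{(k)}=\begin{cases}\mathbf 1[\xi_i<p_i^{(k)}]\ \tilde v_i^{(k)}/p_i^{(k)}&\text{if }k=0\text{ or }i\in S_k,\\[2pt]\omega_i^{(k^-)}&\text{otherwise.}\end{cases}$$

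*Approximation.* The value $\omega_i^{(k)}$ was set either in round $k$ or in one of its ancestors, and which round it was does not depend on the thresholds. Since $\alpha\log n=o(1)$, the values of $w_i$ and $\tilde v_i$ in that round are within a factor $1+o(1)$ of those in round $k$. So $\omega^{(k)}$ is an independent sample from a fixed vector $\bar v\approx_{o(1)}\tilde v^{(k)}$, with probabilities at least $\min\{1,w_i^{(k)}/(2\alpha)\}$. As $\sigma(\bar v)\le3w^{(k)}$, Imported result 2.3 gives $N_k\approx_{0.15}H(\tilde v^{(k)})$ with probability at least $1-n^{-10}$.

*Rank.* The vectors $\omega^{(k)}$ and $\omega^{(k^-)}$ differ at $i$ only if $i\in S_k$ and one of the two entries is nonzero. These events are independent, and have probability at most $2(w_i^{(k)}+w_i^{(k^-)})/\alpha$. By Lemma 3.1 and the Chernoff bound, with probability at least $1-n^{-10}$ the vectors differ in $r=\widetilde O(\min\{4^j,d\})$ places. Likewise $\omega^{(0)}$ has $\widetilde O(d)$ nonzeros. The total failure probability is at most $2Tn^{-10}\le n^{-7}$.

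*Update.* Compute $Z_0$ directly, at cost $\widetilde O(d^{5/2}\ell)$. For $k\ge1$ write $N=N_{k^-}$ and $N_k=N+F^\top\Delta F$, where $F$ consists of the $r$ changed rows and $\Delta$ is diagonal. The Woodbury identity reads

$$N_k^{-1}=N^{-1}-N^{-1}F^\top X^{-1}\Delta FN^{-1},\qquad X=I+\Delta FN^{-1}F^\top.$$

We obtain $Z_k$ by evaluating it with $Z_{k^-}$ in place of $N^{-1}$.

*Precision.* Multiplying out shows that $X^{-1}=I-\Delta FN_k^{-1}F^\top$. So all the matrices involved, including $X^{-1}$, have norm $U^{O(1)}$. Hence there is a constant $C$ such that an error $\epsilon\le U^{-C}$ in $Z_{k^-}$ causes an error at most $U^C(\epsilon+2^{-\ell})$ in $Z_k$. A round has $O(\log n)$ ancestors, so all errors are negligible.

*Cost.* Cut the matrices into $r\times r$ blocks. By Imported result 2.1 the update costs

$$\widetilde O(\lceil d/r\rceil^2r^{5/2}\ell)=\widetilde O(d^2r^{1/2}\ell)=\widetilde O(2^jd^2\ell).$$

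At most $T/2^j$ rounds have a given $j$, so the updates cost $\widetilde O(Td^2\ell)$ in total. Finding $S_k$ and $\omega^{(k)}$ costs $\widetilde O(n\ell)$ per round. ∎

This accounting differs from Section 3.4 of [BC], which charges a $d\times r\times d$ product an $r/d$ fraction of a square product. For small $r$ that is less than the size of the output, so we do not use it.

### 3.2 Solving against the inverse

One iteration serves for linear and nonlinear problems alike.

**Lemma 3.2.** *Let $Z$ be within negligible error of $N^{-1}$, where $N\succ0$. Suppose $\nabla f(y^*)=0$ and $\nabla^2f\approx_{0.4}N$ on the ball $\|y-y^*\|_N\le R$, and that $\nabla f$ can be evaluated there with negligible error. Suppose also that $\|N\|,\|N^{-1}\|,\|y^*\|,R,1/R\le U^{O(1)}$. Then from any point of the ball, $k$ computed steps of $y\leftarrow y-Z\nabla f(y)$ reach $N$-distance at most $2^{-k}R$ from $y^*$, plus a negligible error.*

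*Proof.* We have $\nabla f(y)=\bar H(y-y^*)$, where $\bar H\approx_{0.4}N$ is the average Hessian on the segment. An exact step with $N^{-1}$ therefore multiplies the distance by at most $\|I-N^{-1/2}\bar HN^{-1/2}\|\le\exp(0.4)-1<1/2$. A computed step adds a negligible error. So the iterates stay in the ball, and the errors sum geometrically. ∎

### 3.3 Hiding the randomness

For $a\in[U^{-O(1)},U^{O(1)}]$, draw a fresh uniform $\ell$-bit shift $\zeta\in[0,1)$ and set

$$\mathrm{Round}(a)=\exp\big(\delta\,\lfloor\delta^{-1}\log a+\zeta\rfloor\big).$$

The exponential is evaluated to $\ell$ bits by a fixed routine, so the result depends only on the integer part, and $\mathrm{Round}(a)\approx_{2\delta}a$. Vectors are rounded coordinatewise. A rounding is *safe* if $\delta^{-1}\log a+\zeta$ is farther than $2n^{-10}/\delta$ from every integer.

Safe rounding erases small errors.

**Lemma 3.3.** *For fixed $a$, the rounding is safe with probability at least $1-n^{-9}$. If it is safe, $\mathrm{Round}(a)$ can be computed exactly from $\zeta$ and any $\ell$-bit number $\bar a\approx_{n^{-10}}a$.*

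*Proof.* The unsafe shifts have probability at most $4n^{-10}/\delta+O(2^{-\ell})$. The computed value of $\delta^{-1}\log\bar a$ is within $2n^{-10}/\delta$ of $\delta^{-1}\log a$, so a safe shift gives the same integer part. ∎

## 4 Balanced Weights and Potential

### 4.1 Centers

For the box $[-1,1]^n$ the dual minimizes $\|s\|_1-b^\top y$, where $s=Ay-c$. We smooth the $i$th term at a scale $t_i>0$:

$$f_t(y)=\sum_i\int_0^{s_i}\arctan(z/t_i)\,dz-\frac\pi2\,b^\top y.$$

With $\rho=(s^2+t^2)^{1/2}$ and $h=t/\rho^2$,

$$\nabla f_t=A^\top\arctan(s/t)-\frac\pi2\,b,\qquad\nabla^2f_t=H(h)\succ0.$$

The minimizer, which we call the *center*, yields a primal solution.

**Lemma 4.1.** *The function $f_t$ has a unique minimizer $y$. It depends smoothly on $t$, and $\|y\|_\infty\le U^3+\|t\|_\infty U^{-4}$. At this point $x=\frac2\pi\arctan(s/t)$ is feasible, and $c^\top x\le c^\top\bar x+\|t\|_1$ for every feasible $\bar x$.*

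*Proof.* If $y_j=U^3+\|t\|_\infty U^{-4}$, both artificial rows for $j$ have $s_i/t_i\ge1/U$. They contribute at least $2U^3\arctan(1/U)\ge U^2$ to $\partial_jf_t$, while all other terms contribute at most $\pi U/2$ in absolute value. So $\partial_jf_t>0$ on this face of the stated cube. Symmetrically, it is negative on the opposite face. The minimum over the cube is therefore a critical point. Strict convexity gives uniqueness, and the implicit function theorem gives smoothness.

The point $x$ lies in the box, and $\nabla f_t=0$ says that $A^\top x=b$. Since $c=Ay-s$,

$$c^\top(x-\bar x)=s^\top(\bar x-x)\le\sum_i|s_i|(1-|x_i|)\le\sum_it_i,$$

using $1-|x_i|=\frac2\pi\arctan(t_i/|s_i|)\le t_i/|s_i|$ when $s_i\ne0$. ∎

### 4.2 Balance and the potential

A *state* is a pair $(w,\mu)$ of a positive vector and a positive number. It determines $t=\mu w$, and from now on $y,s,\rho,h$ denote the values at the center for this $t$.

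**Definition 4.1.** *For a state, let*

$$v=hw^{-\alpha},\qquad\tau=\sigma(v)+\frac dn,\qquad e=\log\frac\tau w,\qquad\Psi=\sum_i\cosh(\lambda e_i).$$

*The state is* balanced *if $\|e\|_\infty\le\alpha^2$.*

Suppose the state is balanced. Then $w\approx_{\alpha^2}\tau$. Since $\|\tau\|_1=2d$ and $\alpha\log n=o(1)$,

$$\frac d{2n}\le w\le3,\qquad\|w\|_1\le3d,\qquad v\approx_{o(1)}h,\qquad\sigma(v),\sigma(h)\le2w.\tag{2}$$

Substituting $h=\mu w/\rho^2$ in the last inequality of (1) gives

$$|a_i^\top z|\le\rho_i\sqrt{2/\mu}\ \|z\|_{H(h)}\qquad\text{for all }z\in\mathbb R^d.\tag{3}$$

We only use $\mu\in[U^{-4},U^7]$. By (2) and Lemma 4.1, the norms of $y$ and $s$ are then $U^{O(1)}$, and the entries of $t,\rho,h,v$ lie in $[U^{-O(1)},U^{O(1)}]$.

### 4.3 Response to a change of state

In this subsection the state moves along a differentiable curve, and all derivatives are taken at a balanced state.

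Call a linear map $X$ *nearly diagonal*, with diagonal $\kappa\in\mathbb R^n$, if $\|\kappa\|_\infty=O(1)$ and

$$\|Xq\|_w+\|Xq-\kappa q\|_\infty=O(\|q\|_w)\qquad\text{for all }q.$$

Such a map has norm $O(1)$ with respect to $\|\cdot\|_{w+\infty}$. Sums and products of such maps are nearly diagonal, and their diagonals add and multiply. For products, write $XY-\kappa_X\kappa_Y=(X-\kappa_X)Y+\kappa_X(Y-\kappa_Y)$.

The Hessian weights move no faster than the smoothing scales. This is where the choice of $\arctan$ matters.

**Lemma 4.2.** *We have $(\log h)'=J(\log t)'$, where $J$ is nearly diagonal with diagonal in $[-1,1]^n$, and $\|Jq\|_w\le\|q\|_w$ for all $q$. Moreover $\|y'\|_{H(h)}\le\sqrt\mu\,\|(\log t)'\|_w$.*

*Proof.* Put $q=(\log t)'$, $\beta=s/\rho\in[-1,1]^n$, $\varphi=s'/\rho$ and $r=\beta q-\varphi$. Both $\varphi$ and $r$ are linear in $q$.

Differentiating $\nabla f_t=0$ gives $A^\top\big(h\,(s'-sq)\big)=0$. Pairing this with $y'$ and using $h=\mu w/\rho^2$ gives $\langle\varphi,r\rangle_w=0$. Hence

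$$\|\varphi\|_w\le\|\beta q\|_w\le\|q\|_w,\qquad\langle\beta q,r\rangle_w=\|r\|_w^2.$$

Since $\|y'\|_{H(h)}=\sqrt\mu\,\|\varphi\|_w$, the last claim follows. By (3) we also get $\|\varphi\|_\infty\le\sqrt2\,\|q\|_w$.

Differentiating $\log h=\log t-\log(s^2+t^2)$ gives

$$Jq=(2\beta^2-1)q-2\beta\varphi=-q+2\beta r.$$

The second form gives

$$\|Jq\|_w^2=\|q\|_w^2-4\|r\|_w^2+4\|\beta r\|_w^2\le\|q\|_w^2.$$

The first form then shows that $J$ is nearly diagonal, with diagonal $2\beta^2-1$. ∎

The leverage scores respond through a positive semidefinite map.

**Lemma 4.3.** *We have $(\log\tau)'=\Lambda(\log v)'$, where $\Lambda$ is nearly diagonal with diagonal in $[0,1]^n$. It is self-adjoint for $\langle\cdot,\cdot\rangle_\tau$, with eigenvalues in $[0,1]$.*

*Proof.* Put $q=(\log v)'$, $P=P(v)$ and $\sigma=\sigma(v)$. Differentiating $\sigma_i=v_ia_i^\top H(v)^{-1}a_i$ gives $\sigma_i'=\sigma_iq_i-\sum_jP_{ij}^2q_j$. Thus

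$$\Lambda=\mathrm{diag}(\tau)^{-1}\big(\mathrm{diag}(\sigma)-P\circ P\big),$$

where $\circ$ is the entrywise product. By (1) the matrix in parentheses is a graph Laplacian, so it is positive semidefinite. It is at most $\mathrm{diag}(\tau)$, because $P\circ P\succeq0$ by the Schur product theorem. This proves the spectral claim. Finally, Cauchy–Schwarz and (1) give

$$\Big|\sum_jP_{ij}^2q_j\Big|\le\sigma_i^{1/2}\Big(\sum_j\sigma_i\sigma_jq_j^2\Big)^{1/2}\le\tau_i\|q\|_\tau.$$

So $\Lambda$ is nearly diagonal, with diagonal $\sigma/\tau$. ∎

Together, these show that the error $e$ responds monotonically to the weights.

**Lemma 4.4.** *If $(\log w)'=\gamma$ and $(\log\mu)'=-\nu$, then*

$$e'=-M\gamma-\nu\Lambda J\mathbf 1,\qquad M=I-\Lambda(J-\alpha I).$$

*The map $M$ is nearly diagonal, with every entry of its diagonal at least $\alpha$, and $\langle q,Mq\rangle_\tau\ge\frac\alpha2\|q\|_\tau^2$ for all $q$.*

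*Proof.* The formula follows from $(\log v)'=J(\gamma-\nu\mathbf 1)-\alpha\gamma$. The diagonal of $M$ is $1-\kappa_\Lambda(\kappa_J-\alpha)$, which is at least $\alpha$.

For the last claim, take all norms and inner products with respect to $\tau$. Balance and Lemma 4.2 give $\|Jq\|^2\le\exp(2\alpha^2)\|q\|^2$. Lemma 4.3 gives $\|\Lambda q\|^2\le\langle q,\Lambda q\rangle\le\|q\|^2$. Therefore

$$\begin{aligned}\langle q,Mq\rangle&=\|q\|^2-\langle\Lambda q,Jq\rangle+\alpha\langle q,\Lambda q\rangle\\&\ge\|q\|^2-\tfrac12\|Jq\|^2-(\tfrac12-\alpha)\|\Lambda q\|^2\\&\ge(\alpha-O(\alpha^2))\|q\|^2.\qquad∎\end{aligned}$$

## 5 Effect of One Step

### 5.1 The step

The *ideal run* performs the step of Figure 2 in rounds $k=0,\dots,T-1$, starting from $\mu=U^7$. Lines 1 and 2 apply Round to exact real quantities. Lines 3 and 4 are deterministic fixed point computations on stored numbers. The ideal run makes no reference to a solver.

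> STEP$(w,\mu)$, where $\mu=U^7\exp(-\nu k\delta)$ in round $k$:
>
> 1. Set $\tilde v=\mathrm{Round}(v)$.
> 2. Draw sign vectors $\chi_1,\dots,\chi_m$ as in Imported result 2.2, and set
> $$\tilde\tau=\mathrm{Round}\Big(\frac1m\sum_j(P(\tilde v)\chi_j)^2+\frac dn\Big).$$
> 3. For $\Theta=n,2n,4n,\dots$ compute
> $$\tilde g=\frac{\sinh(\lambda\log(\tilde\tau/w))}{\Theta\tilde\tau},$$
> stopping at the first $\Theta$ for which $\|\mathrm{clip}(\tilde g)\|_w\le\alpha^2$.
> 4. Replace $w$ by $w\exp(\delta\,\mathrm{clip}(\tilde g))$, and $\mu$ by $\mu\exp(-\nu\delta)$.

*Figure 2: One round.*

A round is *good* if the event of Imported result 2.2 holds for $\tilde v$. The ideal run is abandoned at the first round that is not good.

Consider a good round that starts at a balanced state. Then $\tilde\tau\approx_{O(\delta)}\tau$, so the argument of $\sinh$ is $O(1/\alpha)$ and its value is at most $n^{O(\log n)}$. Line 3 therefore ends after $O(1/\alpha)$ doublings, and lines 3 and 4 make negligible errors.

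For the analysis, let round $k$ occupy the time interval $[k\delta,(k+1)\delta]$, and interpolate $\log w$ and $\log\mu$ linearly. Then $(\log\mu)'=-\nu$, and $\gamma=(\log w)'$ equals $\mathrm{clip}(\tilde g)$ up to negligible error. Halving $\Theta$ at most doubles each clipped entry, and $w$ changes by a factor $1+O(\delta)$ during the round. So throughout the round,

$$\|\gamma\|_\infty\le2,\qquad\|\gamma\|_w\le2\alpha^2,\qquad\|\gamma\|_w\ge\alpha^2/3\ \text{ if }\Theta>n.\tag{4}$$

At balanced times (2) gives $\|\nu\mathbf 1\|_{w+\infty}=O(\alpha^4)$. This is where the factor $d^{1/2}$ enters. Lemmas 4.2 and 4.3 then give

$$\|(\log q)'\|_{w+\infty}=O(1)\ \text{ for each }q\in\{w,h,v,\tau\},\qquad\|y'\|_{H(h)}=O(\sqrt\mu).\tag{5}$$

### 5.2 Per-step bounds and progress

The potential can only grow slowly.

**Lemma 5.1.** *Suppose a round is good and the state is balanced from its start until time $\theta$ within it. Then $\Psi'(\theta)\le O(\alpha^4n)$.*

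*Proof.* At time $\theta$, put

$$g=\frac{\sinh(\lambda e)}{\Theta\tau},\qquad\hat\gamma=\mathrm{clip}(g),\qquad\text{so that}\quad\Psi'=\lambda\Theta\langle g,e'\rangle_\tau.$$

*The step is close to $\hat\gamma$.* By (5), the vectors $w$ and $\tilde\tau$ used in line 3 are within a factor $1+O(\delta)$ of the current $w$ and $\tau$. Using $\lambda\delta=\alpha^4$, $\cosh\le|\sinh|+1$ and $\Theta\tau\ge d$, we get

$$|g_i-\tilde g_i|\le O(\alpha^4)\,(|\tilde g_i|+1/d).$$

The same bound holds with $g_i$ and $\tilde g_i$ both clipped. Indeed, clip is $1$-Lipschitz, and $|\mathrm{clip}((1+\epsilon)a)-\mathrm{clip}(a)|\le|\epsilon|\,|\mathrm{clip}(a)|$ for $|\epsilon|\le1$. With (2) and (4) this gives $\|\hat\gamma-\gamma\|_{w+\infty}=O(\alpha^4)$. By Lemma 4.4,

$$e'=-M\hat\gamma+\eta,\qquad\|\eta\|_{w+\infty}=O(\alpha^4).$$

*Clipped coordinates move the right way.* If $|g_i|>1$, then $\hat\gamma_i=\pm1$. Since $M$ is nearly diagonal with diagonal at least $\alpha$, and $\|\hat\gamma\|_w=O(\alpha^2)$,

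$$\hat\gamma_ie_i'\le-\alpha+O(\alpha^2)<0.$$

For such $i$ the difference $g_i-\hat\gamma_i$ has the sign of $\hat\gamma_i$, and for all other $i$ it is zero. Hence $\langle g-\hat\gamma,e'\rangle_\tau\le0$.

*Conclusion.* The monotonicity of $M$ now gives

$$\frac{\Psi'}{\lambda\Theta}\le\langle\hat\gamma,e'\rangle_\tau\le-\frac\alpha2\|\hat\gamma\|_\tau^2+O(\alpha^4)\|\hat\gamma\|_\tau.$$

If $\Theta>n$, then (4) gives $\|\hat\gamma\|_\tau\ge\alpha^2/4$, and the right side is negative. If $\Theta=n$, the right side is at most $O(\alpha^7)$, so $\Psi'\le O(\lambda n\alpha^7)=O(\alpha^4n)$. ∎

Slow growth suffices, because the run is short.

**Lemma 5.2.** *Suppose $\|e\|_\infty\le\alpha^3$ at time $0$. With probability at least $1-O(n^{-6})$, all rounds of the ideal run are good and all its roundings are safe. In that case the state is balanced throughout, and the pairs $(w,\tilde v)$ of the successive rounds form a stable sequence.*

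*Proof.* Initially $\Psi\le2n$. As long as the rounds are good and the state is balanced, Lemma 5.1 gives

$$\Psi\le2n+O(\alpha^4n)\,T\delta=O(nd^{1/2}\log U)=O(n^2).$$

Then $\|e\|_\infty\le\lambda^{-1}\log(2\Psi)=O(\alpha^3\log n)=o(\alpha^2)$. By continuity, $\|e\|_\infty$ never reaches $\alpha^2$ while the rounds are good.

The signs and shifts are drawn after the quantities to which they are applied. By Imported result 2.2 and Lemma 3.3, the failure probability is therefore at most $T(n^{-10}+2n\cdot n^{-9})=O(n^{-6})$. Stability follows from (2), (5) and the magnitude bounds of Section 4.2. ∎

## 6 Initialization and Overall Guarantees

### 6.1 Initialization

Take $\mu=U^7$. Let $w_i$ be $d/n+1/2$ on the artificial rows and $d/n$ on the others, truncated to $\ell$ bits. Write $w_*$ for the common weight of the artificial rows, and put $t_*=\mu w_*$ and $N_{-1}=(2U^6/t_*)I$.

This state is balanced, and its center is close to the origin.

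**Lemma 6.1.** *The initial state has $\|e\|_\infty\le\alpha^3$, $H(h)\approx_{o(1)}N_{-1}$ and $\|y\|_{H(h)}=o(\sqrt\mu)$.*

*Proof.* We have $\|t\|_\infty=t_*=\Theta(U^7)$, so Lemma 4.1 gives $\|y\|_\infty=O(U^3)$. On the artificial rows $|s_i|=O(U^6)=O(t_*/U)$, and hence $h_i\approx_{O(U^{-2})}1/t_*$.

On the original rows $h_i\le1/t_i=O(U/t_*)$. Also $\|A_0\|_F\le U$ and $w^{-\alpha}=\Theta(1)$. So these rows contribute matrices of trace $O(U^3/t_*)$ to $H(h)$ and to $H(v)$. It follows that

$$H(h)\approx_{O(U^{-2})}N_{-1},\qquad H(v)\approx_{O(U^{-2})}w_*^{-\alpha}N_{-1}.$$

Thus $\sigma_i(v)=1/2+O(U^{-2})$ on the artificial rows, and $\sigma_i(v)=O(U^{-3})$ on the others. Hence $\|e\|_\infty=O(nU^{-2})\le\alpha^3$. Finally $\|y\|_{H(h)}^2=O(U^{-1}\cdot dU^6)=o(U^7)$. ∎

### 6.2 Computing the ideal run

The algorithm runs Figure 2, using the solver of Section 3 for lines 1 and 2. It is cut off if it exceeds its time bound. The following lemma shows that it reproduces the ideal run exactly.

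**Lemma 6.2.** *Fix signs and shifts for which the event of Lemma 5.2 holds. With probability at least $1-n^{-7}$ over the thresholds $\xi_i$, the algorithm computes the final state of the ideal run, and a point $\bar y$ with $\|\bar y-y\|_{H(h)}=O(U^{-4}\sqrt\mu)$ at that state. It uses $\widetilde O(T(\mathrm{nnz}(A)+d^2)\ell)$ bit operations.*

*Proof.* The pairs $(w,\tilde v)$ of the ideal run now form a fixed stable sequence. Condition on the event that the data structure of Theorem 2 succeeds on this sequence. We show by induction that the algorithm hands it exactly these pairs, and that at time $k\delta$ the algorithm holds:

- the weights $w$ of the ideal run;
- a matrix $Z_{k-1}$ within negligible error of $N^{-1}$, where $N=N_{k-1}\approx_{0.2}H(h)$;
- a point $\bar y$ with $\|\bar y-y\|_N\le\sqrt\mu/100$.

For $k=0$ this is Lemma 6.1, with $\bar y=0$.

*Line 1.* On the ball of $N$-radius $\sqrt\mu/100$ about $y$, inequality (3) shows that each slack is within $\rho_i/50$ of $s_i$. Since $\rho_i$ is a $1$-Lipschitz function of $s_i$, on this ball $\nabla^2f_t\approx_{0.1}H(h)$, and so $\nabla^2f_t\approx_{0.4}N$. By Lemma 3.2, $O(\log n)$ steps bring $\bar y$ within $N$-distance $n^{-12}\sqrt\mu$ of $y$. By (3) again, the slacks at $\bar y$ give $v$ to relative error $O(n^{-12})$. By Lemma 3.3 the algorithm obtains the ideal $\tilde v$.

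*Line 2.* For each sign vector $\chi$ we have $P(\tilde v)\chi=\tilde v^{1/2}Az$, where $z$ minimizes $\frac12\|\tilde v^{1/2}Az-\chi\|_2^2$. This function has Hessian $H(\tilde v)\approx_{0.4}N$, and $\|z\|_{H(\tilde v)}\le\sqrt n$. Apply Lemma 3.2 from the origin with $R=2\sqrt n$. After $O(\log n)$ steps we have $P(\tilde v)\chi$ to error $n^{-13}$. The argument of Round is at least $1/n$, so we know it to relative error $O(n^{-11})$. By Lemma 3.3 the algorithm obtains the ideal $\tilde\tau$.

*The next round.* Lines 3 and 4 have the same inputs as in the ideal run, and hence the same outputs. The algorithm hands the pair of round $k$ to the data structure, which returns $Z_k$ with $N_k\approx_{0.15}H(\tilde v)$. By (2) and (5), $H(\tilde v)$ is within a factor $1+o(1)$ of the next Hessian, and the center moves by $O(\delta\sqrt\mu)$ in its norm. This restores the induction hypothesis.

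At time $T\delta$, minimize $f_t$ as for line 1, but with $O(\log U)$ steps, to obtain the final $\bar y$.

*Cost.* One step of Lemma 3.2 consists of products with $A$, $A^\top$ and $Z_{k-1}$, and $O(n)$ scalar operations. It costs $\widetilde O((\mathrm{nnz}(A)+d^2)\ell)$. A round takes $O(m\log n)=\widetilde O(1)$ such steps, and the last minimization takes $O(\log U)=O(T)$. Lines 3 and 4 cost $\widetilde O(n\ell)$ per round, and Theorem 2 pays for the data structure. ∎

### 6.3 Proof of the main theorem

*Proof of Theorem 1.* By Lemmas 5.2, 6.1 and 6.2, with probability at least $1-n^{-5}$ the algorithm ends at a balanced state with $\mu\le U^{-3}$. Since $T$ and $\ell$ are $\widetilde O(d^{1/2}B)$ and $\widetilde O(B)$ respectively, its cost is $\widetilde O(d^{1/2}(\mathrm{nnz}(A)+d^2)B^2)$.

Let $x=(x^0,x^+,x^-)$ be the primal point of Lemma 4.1 at this state, where $x^0$ holds the original variables. By (2), $\|t\|_1\le3d\mu\le3U^{-2}$. The residual of $x^0$ is

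$$r=b-A_0^\top x^0=U^3(x^++x^-).$$

In the box, $x_j^+-x_j^-\ge|x_j^++x_j^-|-2$, and so

$$c^\top x\ge c_0^\top x^0+U^3\|r\|_1-2dU^6.$$

Let $x^*$ be optimal for $A_0,b,c_0$, and let $\mathrm{opt}$ now denote its value. The point $(x^*,-\mathbf 1,\mathbf 1)$ is feasible for the enlarged instance and has cost $\mathrm{opt}-2dU^6$. Lemma 4.1 therefore gives

$$c_0^\top x^0+U^3\|r\|_1\le\mathrm{opt}+3U^{-2}.$$

This bounds the objective. Since $\mathrm{opt}-c_0^\top x^0\le2U$, it also gives $\|r\|_1\le3U^{-2}$.

The algorithm evaluates $\frac2\pi\arctan((A\bar y-c)/t)$ on the original coordinates and clips the result. By (3), each slack is off by $O(U^{-4})\rho_i$. The derivative of $\arctan(s_i/t_i)$ in $s_i$ is $O(1/\rho_i)$ over that range. So each coordinate is within $O(U^{-4})$ of $x^0_i$, which changes the objective and the residual by $O(U^{-3})$. Both errors are thus $O(U^{-2})$, which is at most $2^{-B}$. Undoing the substitution of Section 2.1 exactly gives the required point of $[l,u]$. ∎
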